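\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\Sr}{\mathcal{S}_r}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{The $\phi$-PCA Theorems: A Short Proof from One Variance Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal component analysis (PCA) can be protected against misordering its components by splitting the sample and recombining the subsample covariance matrices through a generalized mean. Hung, Jou, Huang, and Eguchi (2025) call this procedure $\phi$-PCA. Their main result says that no asymptotic efficiency is lost, and that the harmonic mean outperforms the geometric and arithmetic means against large outliers orthogonal to the signal. We give a short proof of this result and of the general theorems behind it. Substituting a matrix into the scalar Taylor formula for $\phi$ shows that the generalized mean equals the arithmetic mean plus a variance term. After that, only first derivatives of eigenvalues and eigenvectors are needed, and no formula for the derivative of a matrix function is used. The argument also corrects an auxiliary eigenvector formula.

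\medskip
\noindent\textbf{Key words:} efficiency; generalized mean; harmonic mean; ordering-robustness; PCA; perturbation.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) selects directions by ranking the eigenvalues of a covariance matrix. An outlier can therefore do harm in two ways: it can rotate the eigenvectors, and it can lift a noise eigenvalue above a signal eigenvalue. Data splitting has been proposed as a remedy for the second effect. Hung and Huang (2025) combine two subsample covariance matrices by a product and measure the resulting gain in \emph{ordering-robustness}. Jou et al.\ (2025) use matrix power means in distributed PCA and study the ordering when the eigenvectors are held fixed. Harmonic means of subsample covariance matrices were examined earlier, in high dimensions, by Lodhia et al.\ (2022).

Hung et al.\ (2025) allow any number $m$ of subsamples and a mean generated by a monotone function $\phi$. Their main result, displayed in their Section~3.2, concerns harmonic-mean PCA (HM-PCA) and has two parts. (A) On clean data, HM-PCA has the limiting distribution of standard PCA. (B) Under contamination, its eigenvectors move like those of standard PCA, while its ordering gain exceeds those of the geometric mean (GM) and the arithmetic mean (AM) for large outliers orthogonal to the signal. These claims rest on their Theorems~1--3, Corollary~4, and Theorem~5.

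The gain is of second order in the contamination level $\eps$. A direct proof would thus expand noncommuting matrix functions, eigenvalues, eigenvectors, and eigenvalue ratios to second order. Two observations make this unnecessary. First, if $\Sigma\gamma=\lambda\gamma$, then
\begin{equation}\label{key}
(\Sigma+E-\lambda I)\gamma=E\gamma .
\end{equation}
So the scalar Taylor formula at $\lambda$, evaluated at $\Sigma+E$ and multiplied on both sides by $\gamma$, is already an expansion in $E$. Second, the matrices used by $\phi$-PCA and by standard PCA differ by only $O(\eps^2)$, so first derivatives suffice to compare them. From these observations we obtain:
\begin{itemize}
\item[(i)] a variance formula for the $\phi$-mean (Lemma~\ref{lem}), which accounts for both efficiency and robustness;
\item[(ii)] complete proofs of (A), (B), and the five supporting results, for general $m$, general outliers, and general $\phi$ or power exponent;
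\item[(iii)] three amendments to the supporting statements, none of which affects (A) or (B). Two are nondegeneracy conditions and one corrects a formula. Section~\ref{sec.amend} shows that each is needed.
\end{itemize}

Section~\ref{sec.var} states the variance formula and the efficiency theorem, and Section~\ref{sec.rob} states the robustness theorems. Theorems are numbered as in Hung et al.\ (2025). Section~\ref{sec.ins} compares the argument with earlier work, Section~\ref{sec.con} concludes, and the Appendix contains the proofs.

\section{The Variance Formula for $\bm\phi$-PCA}\label{sec.var}

Let $X\sim F$ take values in $\mathbb R^p$, with mean zero and covariance $\Sigma=\sum_j\lambda_j\gamma_j\gamma_j^\top$, where $\lambda_1>\cdots>\lambda_p>0$ and the $\gamma_j$ are orthonormal. Write $M_j=(\lambda_jI-\Sigma)^+$ for the Moore--Penrose inverse. The $j$th unit eigenvector of a matrix near $\Sigma$ is signed so as to be close to $\gamma_j$.

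Throughout, $\phi$ is strictly monotone and twice continuously differentiable on $(0,\infty)$. It need not be positive, so $\phi=\ln$ is allowed. We write $\phi_j,\phi_j',\phi_j''$ for its value and derivatives at $\lambda_j$, and assume $\phi_j'\ne0$ for all $j$. The $\phi$-mean of positive definite matrices is
\[
\mathcal M(S_1,\ldots,S_m)=\phi^{-1}\Big(\frac1m\sum_{k=1}^m\phi(S_k)\Big),
\]
where a scalar function acts on a symmetric matrix through its eigenvalues. In all limits, $p$, $m$, $\phi$, and $F$ are fixed.

By Taylor's theorem there is a continuous function $w_j$ on $(0,\infty)$ such that
\begin{equation}\label{taylor}
\frac{\phi(u)-\phi_j}{\phi_j'}=(u-\lambda_j)+(u-\lambda_j)\,w_j(u)\,(u-\lambda_j),
\qquad w_j(\lambda_j)=\frac{\phi_j''}{2\phi_j'} .
\end{equation}
Put $W_j=w_j(\Sigma)$. Solving (\ref{taylor}) for $w_j(\lambda_\ell)$, $\ell\neq j$, gives
\[
W_j=\frac{\phi_j''}{2\phi_j'}\gamma_j\gamma_j^\top+M_j-\frac1{\phi_j'}\{\phi_jI-\phi(\Sigma)\}M_j^2,
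\]
which is the matrix $W_j$ of Hung et al.\ (2025). Define the quadratic form
\[
Q_j(E)=(E\gamma_j)^\top W_j(E\gamma_j).
\]

\begin{lem}[Variance formula]\label{lem}
Let $E_1,\ldots,E_m$ be symmetric matrices with average $\bar E$, and define $R$ by
$\mathcal M(\Sigma+E_1,\ldots,\Sigma+E_m)=\Sigma+\bar E+R$.
As $h=\max_k\|E_k\|\to0$,
\[
R=O(h^2),\qquad
\gamma_j^\top R\gamma_j=\frac1m\sum_{k=1}^mQ_j(E_k)-Q_j(\bar E)+o(h^2).
\]
\end{lem}

For $p=1$, this is the risk-premium approximation of Pratt (1964): the $\phi$-mean differs from the arithmetic mean by about $\phi''/(2\phi')$ times the variance.

The bound $R=O(h^2)$ already settles efficiency. Split an i.i.d.\ sample $X_1,\ldots,X_n$ from $F$ into $m$ blocks of equal size, independently of the data. Let $\widehat S_k$ be the sample covariance matrix of block $k$. Then $\phi$-PCA is the spectral decomposition of $\widehat\Sigma=\mathcal M(\widehat S_1,\ldots,\widehat S_m)$, which is defined with probability tending to one. Taking $m=1$ gives standard PCA. Let $\zeta=(\lambda_1,\ldots,\lambda_p,\gamma_1^\top,\ldots,\gamma_p^\top)^\top$, and let $\widehat\zeta$ be the same vector computed from $\widehat\Sigma$.

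\begin{thm}[No loss of efficiency]\label{t1}
If $X$ has finite fourth moments, then, as $n\to\infty$,
\[
\sqrt n\,(\widehat\zeta-\zeta)\stackrel{d}{\to}N\big(0,\;H^\top\cov\{\vect(XX^\top)\}H\big),
\]
where $H=[\gamma_1\otimes\gamma_1,\ldots,\gamma_p\otimes\gamma_p,\gamma_1\otimes M_1,\ldots,\gamma_p\otimes M_p]$.
\end{thm}

The moment condition just says that the covariance in the limit exists. Neither $m$ nor $\phi$ appears in this limit.

\section{The Ordering-Robustness Theorems}\label{sec.rob}

\subsection{Perturbation of eigenvectors and eigenvalues}

Fix a target rank $1\le r<p$, the signal subspace $\Sr={\rm span}(\gamma_1,\ldots,\gamma_r)$, and an outlier $x\in\mathbb R^p$. Put
\[
F_{x,t}=(1-t)F+t\delta_x,\qquad d_j=\frac{(\gamma_j^\top x)^2}{\lambda_j},\qquad q=x^\top\Sigma^{-1}x=\sum_{j}d_j .
\]
In the model of Hung et al.\ (2025), all the contamination falls in one block, so the block distributions are $F^{(m)}_{x,\eps}=(F_{x,m\eps},F,\ldots,F)$. The population matrix of $\phi$-PCA is then
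\[
\Sigma_\eps^{(m)}=\mathcal M\big(\cov(F_{x,m\eps}),\Sigma,\ldots,\Sigma\big),
\]
and that of standard PCA is $\Sigma_\eps^{(1)}=\cov(F_{x,\eps})$. For a function $\theta$ of a covariance matrix, we write $\theta^{(m)}=\theta(\Sigma_\eps^{(m)})$ for the functional $\theta(F^{(m)}_{x,\eps})$. All expansions below are for $\eps\downarrow0$.

\begin{thm}[Difference from standard PCA]\label{t2}
For all $j$ and $k$, including $j=k$,
\begin{gather}
\gamma_j^{(m)}-\gamma_j^{(1)}=O(\eps^2),\qquad
\gamma_k^\top(\gamma_j^{(m)}-\gamma_j^{(1)})+\gamma_j^\top(\gamma_k^{(m)}-\gamma_k^{(1)})=O(\eps^3),\label{vec}\\
\frac{\lambda_j^{(m)}-\lambda_j^{(1)}}{\lambda_j}=\eps^2(m-1)c_j+o(\eps^2),\label{val}
\end{gather}
where
\[
c_j=d_j\Big(x^\top W_jx-1-\frac{\lambda_j\phi_j''}{\phi_j'}\Big)+\frac{\lambda_j\phi_j''}{2\phi_j'} .
\]
\end{thm}

By (\ref{vec}), both $\gamma_j^\top(\gamma_j^{(m)}-\gamma_j^{(1)})$ and $\sum_{j\ne k\le r}\gamma_k^\top(\gamma_j^{(m)}-\gamma_j^{(1)})$ are $O(\eps^3)$ for every $\phi$. At order $\eps^2$, the choice of $\phi$ is thus invisible in these two measures but visible in the eigenvalues.

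\subsection{The optimality of HM-PCA among the three means}

Following Hung and Huang (2025), let $\rho_{jk}=\lambda_j/(\lambda_j+\lambda_k)$ and $\eta_{jk}=\rho_{jk}(1-\rho_{jk})$. The total improvement over standard PCA is
\[
\tau(x)=\frac1{r(p-r)}\sum_{j\le r}\sum_{k>r}\frac{\rho_{jk}^{(m)}-\rho_{jk}^{(1)}}{\eta_{jk}} .
\]
Now take $\phi(u)=u^\beta$ for $\beta\ne0$, and $\phi(u)=\ln u$ for $\beta=0$. The values $\beta=-1,0,1$ give HM-, GM-, and AM-PCA. For positive $t\ne1$, set
\begin{equation}\label{L}
L_\beta(t)=\frac{t}{(t-1)^2}\Big(t-1-\frac{t^\beta-1}{\beta}\Big)-\frac{1-\beta}2,
\end{equation}
where $(t^\beta-1)/\beta$ means $\ln t$ when $\beta=0$. Let $\xi_j=\sum_{\ell\ne j}L_\beta(\lambda_\ell/\lambda_j)d_\ell$, which is the $\xi_j$ of Hung et al.\ (2025) written in terms of eigenvalue ratios. Finally, let
\[
\Delta(x)=\frac{\sum_{k>r}d_k}{p-r}-\frac{\sum_{j\le r}d_j}{r},\qquad
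\Delta_\beta(x)=\frac{\sum_{k>r}\xi_kd_k}{p-r}-\frac{\sum_{j\le r}\xi_jd_j}{r}.
\]

\begin{thm}[Total improvement of a power mean]\label{t3}
For every $\beta\in\mathbb R$ and $x\in\mathbb R^p$,
\[
\tau(x)=\eps^2(m-1)\Big\{\Big(\frac{1-\beta}2\,q+\beta\Big)\Delta(x)+\Delta_\beta(x)\Big\}+o(\eps^2).
\]
\end{thm}

For outliers orthogonal to the signal, the sign of $\Delta_\beta(x)$ can be read off from $\beta$.

\begin{cor}\label{c4}
Let $x\in\Sr^\perp$. For $\beta\ne0$, and with $t_{k\ell}=\lambda_\ell/\lambda_k$,
\[
\Delta_\beta(x)=\frac1{p-r}\sum_{k>\ell>r}\Big\{\beta-\frac1\beta\cdot\frac{t_{k\ell}^{\beta}+t_{k\ell}^{-\beta}-2}{t_{k\ell}+t_{k\ell}^{-1}-2}\Big\}d_kd_\ell .
\]
For $\beta\in\{-1,0,1\}$, we have $\Delta_\beta(x)=0$ and
\begin{equation}\label{perp}
\tau(x)=\frac{\eps^2(m-1)}{p-r}\Big(\frac{1-\beta}2\,q+\beta\Big)q+o(\eps^2).
\end{equation}
If at least two of the $d_k$ are nonzero, then $\Delta_\beta(x)$ has the sign of $\beta(1-\beta^2)$, and so vanishes for no other $\beta$.
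\end{cor}

For the three classical means, the expansion simplifies for every outlier.

\begin{thm}[Gains of HM-, GM-, and AM-PCA]\label{t5}
For every $x\in\mathbb R^p$,
\begin{align*}
\tau_{\rm HM}(x)&=\eps^2(m-1)(q-1)\Delta(x)+o(\eps^2),\\
\tau_{\rm GM}(x)&=\eps^2(m-1)\{\tfrac12q\,\Delta(x)+\Delta_0(x)\}+o(\eps^2),\\
\tau_{\rm AM}(x)&=\eps^2(m-1)\Delta(x)+o(\eps^2),
\end{align*}
where
\[
\Delta_0(x)=\frac p{r(p-r)}\sum_{j\le r<k}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}
\Big\{\frac12\Big(\frac{\lambda_j}{\lambda_k}-\frac{\lambda_k}{\lambda_j}\Big)-\ln\frac{\lambda_j}{\lambda_k}\Big\}d_jd_k\ge0 .
\]
For $x\in\Sr^\perp$, the three leading terms are $\eps^2(m-1)/(p-r)$ times $q(q-1)$, $q^2/2$, and $q$, respectively.
\end{thm}

For $x\in\Sr^\perp$, $m>1$, and small $\eps$, it follows that GM- and AM-PCA gain whenever $x\neq0$, and that HM-PCA gains whenever $q>1$. Moreover, $q(q-1)>q^2/2>q$ when $q>2$. Theorems~\ref{t1}, \ref{t2}, and~\ref{t5} therefore give the main result of Hung et al.\ (2025).

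\bigskip\hrule\medskip
\centerline{\bf Main Result: Efficiency and Optimality of HM-PCA}
\medskip\hrule
\begin{itemize}
\item[(A)] On clean data, the eigenvalues and eigenvectors of HM-PCA have the same joint limiting distribution as those of standard PCA.
\item[(B)] Under contamination, the eigenvectors of the two methods agree up to $O(\eps^2)$, and their cosines with the true eigenvectors agree up to $O(\eps^3)$. Let $m>1$ and let $\eps$ be small. Then $\tau_{\rm HM}(x)>0$ if $(q-1)\Delta(x)>0$. If $x\in\Sr^\perp$ and $q>2$, then
\[
\tau_{\rm HM}(x)>\tau_{\rm GM}(x)>\tau_{\rm AM}(x)>0 .
\]
\end{itemize}
\hrule\bigskip

\begin{rmk}
The optimality is among these three means only. For the same $x$, Theorem~\ref{t3} and Corollary~\ref{c4} show that every $\beta<-1$ has a still larger leading term.
\end{rmk}

\section{Insights into the Proof}\label{sec.ins}

\subsection{Effects of partitioning and aggregation}

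Equation (\ref{D}) of the Appendix splits the difference between the two methods as
\[
\Sigma_\eps^{(m)}-\Sigma_\eps^{(1)}=-(m-1)\eps^2xx^\top+R .
\]
The first term removes the between-block covariance, which is lost when each block is centered at its own mean. The second is the variance correction of Lemma~\ref{lem}, and it carries all the dependence on $\phi$. Both contribute the factor $(m-1)\eps^2$, because this is the variance of the block contamination levels $(m\eps,0,\ldots,0)$.

\subsection{Comparison with the direct expansion}

Hung et al.\ (2025) defer their proofs to an appendix that is absent from the arXiv version available to us, and we know of no other proof. We therefore cannot compare line by line. Their mention of second-order influence functions, and their reference to Fernholz (2001), point to the direct method: expand each functional to order $\eps^2$ and subtract the case $m=1$. Expansions of this kind for standard PCA appear in Critchley (1985). The direct method has three ingredients that we do without.
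\begin{itemize}
\item \emph{Second derivatives of matrix functions.} These are given by the Daleckii--Krein formulas (see Bhatia, 1997), which Hiai (2025), for example, uses to compare matrix means. We need only diagonal entries, and (\ref{key}) yields them in one line. The link is that $\phi_j'w_j(u)$ is the second divided difference of $\phi$ at $(\lambda_j,\lambda_j,u)$. We avoid expanding $\phi^{-1}$ by expanding both sides of the equation that defines the mean, a device taken from Pratt's scalar argument.
\item \emph{Second derivatives of eigenvalues and eigenvectors.} Their contributions are the same for both methods. Subtracting the matrices first means that they never arise.
\item \emph{A second-order chain rule for $\rho_{jk}$.} For the same reason, the first derivative of $\ln(\lambda_j/\lambda_k)$ is enough.
\end{itemize}
The only outside results we use are the differentiability of a simple eigenpair, the central limit theorem, and the delta method.

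\subsection{Comparison with the original statements}\label{sec.amend}

Our statements amend those of Hung et al.\ (2025) in three places.
\begin{itemize}
\item \emph{The condition $\phi_j'\ne0$.} It holds for all powers and for the logarithm. It is implicit in their Theorem~2, which divides by $\phi_j'$, and Theorem~1 needs it too. Take $p=1$, $m=2$, $X\sim N(0,1)$, and $\phi(u)=2+(u-1)^3$. Write $\widehat S_1=1+a+b$ and $\widehat S_2=1+a-b$, so that $(\widehat\Sigma-1)^3=a^3+3ab^2$. Then $\sqrt n(\widehat\Sigma-1)$ converges in distribution to $(Z_1^3+3Z_1Z_2^2)^{1/3}$, with $Z_1,Z_2$ independent $N(0,2)$. The modulus of this limit exceeds $|Z_1|$ almost surely, so the limit is not $N(0,2)$.

\item \emph{The cross-cosine sum.} The second display of their Theorem~2 gives the sum $\sum_{j\ne k\le r}\gamma_k^\top(\gamma_j^{(m)}-\gamma_j^{(1)})$ an $\eps^2$-coefficient that is generally nonzero. By (\ref{vec}), the coefficient is zero. For a direct check, take $\Sigma={\rm diag}(3,2,1)$, $r=2$, and $x=(1,1,0)^\top$. The printed coefficient is $-2(m-1)$. But for every $m$ and small $\eps$, the two leading eigenvectors have the form $(\cos\alpha,\sin\alpha,0)^\top$ and $(-\sin\alpha,\cos\alpha,0)^\top$, so the sum is exactly zero. Their conclusion that the coefficient does not depend on $\phi$ remains true.

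\item \emph{The ``only if'' in Corollary~4.} It requires two nonzero $d_k$, since otherwise $\Delta_\beta(x)=0$ for all $\beta$.
\end{itemize}

\section{Conclusions}\label{sec.con}

The efficiency and the ordering-robustness of $\phi$-PCA come from two terms of one expansion. To first order, the $\phi$-mean is the arithmetic mean, so the limiting distribution is unchanged. To second order, it differs by a variance term, which together with blockwise centering determines the gain in ordering. Like the original theorems, our results keep $p$ and $m$ fixed. They do not cover growing dimension or the practical choice $m=\lfloor\sqrt n\rfloor$.

\section*{References}
\begin{description}
\item Bhatia, R. (1997). {\it Matrix Analysis}. Springer, New York.
\item Critchley, F. (1985). Influence in principal components analysis. {\it Biometrika}, 72(3), 627--636.
\item Fernholz, L. T. (2001). On multivariate higher order von Mises expansions. {\it Metrika}, 53(2), 123--140.
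\item Hiai, F. (2025). Various inequalities between quasi-arithmetic mean and quasi-geometric type means for matrices. arXiv:2508.20309.
\item Hung, H. and Huang, S. Y. (2025). On the efficiency-loss free ordering-robustness of product-PCA. {\it arXiv preprint}.
\item Hung, H., Jou, Z. Y., Huang, S. Y., and Eguchi, S. (2025). The $\phi$-PCA framework: A unified and efficiency-preserving approach with robust variants. arXiv:2510.13159.
\item Jou, Z. Y., Huang, S. Y., Hung, H., and Eguchi, S. (2025). A generalized mean approach for distributed-PCA. {\it Journal of Computational and Graphical Statistics}. arXiv:2410.00397.
\item Lodhia, A., Levin, K., and Levina, E. (2022). Matrix means and a novel high-dimensional shrinkage phenomenon. {\it Bernoulli}, 28(4), 2578--2605.
\item Magnus, J. R. (1985). On differentiating eigenvalues and eigenvectors. {\it Econometric Theory}, 1, 179--191.
\item Pratt, J. W. (1964). Risk aversion in the small and in the large. {\it Econometrica}, 32, 122--136.
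\end{description}

\section*{Appendix: Proofs}

Write $\dot\theta[E]$ for the derivative of $\theta$ at $\Sigma$ in the symmetric direction $E$. We use a standard consequence of the implicit function theorem (Magnus, 1985). Near any symmetric matrix with distinct eigenvalues, the eigenvalues $\lambda_j(S)$ and the suitably signed unit eigenvectors $\gamma_j(S)$ are $C^\infty$ functions of the symmetric matrix $S$. At $\Sigma$,
\begin{equation}\label{first}
\dot\lambda_j[E]=\gamma_j^\top E\gamma_j,\qquad \dot\gamma_j[E]=M_jE\gamma_j .
\end{equation}
In particular, near such a matrix, $f(S)=\sum_jf(\lambda_j(S))\gamma_j(S)\gamma_j(S)^\top$ is continuous, or $C^2$, whenever the scalar function $f$ is so near the eigenvalues.

\begin{proof}[Proof of Lemma~\ref{lem}]
Both $\Sigma$ and $\phi(\Sigma)$ have distinct eigenvalues, and $\phi_j'\ne0$. Hence the matrix maps $\phi$ near $\Sigma$ and $\phi^{-1}$ near $\phi(\Sigma)$ are $C^2$, with mutually inverse derivatives $T$ and $T^{-1}$ at these points. The mean is therefore a $C^2$ function of $(E_1,\ldots,E_m)$, with value $\Sigma$ at the origin and linear part $T^{-1}(\frac1m\sum_kTE_k)=\bar E$. Thus $R=O(h^2)$.

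Next, substitute $\Sigma+E$ for $u$ in (\ref{taylor}), and multiply by $\gamma_j^\top$ on the left and $\gamma_j$ on the right. By (\ref{key}) and the continuity of $w_j$,
\begin{align*}
\frac{\gamma_j^\top\phi(\Sigma+E)\gamma_j-\phi_j}{\phi_j'}
&=\gamma_j^\top E\gamma_j+(E\gamma_j)^\top w_j(\Sigma+E)(E\gamma_j)\\
&=\gamma_j^\top E\gamma_j+Q_j(E)+o(\|E\|^2).
\end{align*}
By the definition of the $\phi$-mean, the left side at $E=\bar E+R$ is the average of its values at $E_1,\ldots,E_m$. Cancelling $\gamma_j^\top\bar E\gamma_j$ gives
\[
\gamma_j^\top R\gamma_j+Q_j(\bar E+R)=\frac1m\sum_kQ_j(E_k)+o(h^2).
\]
Finally, $Q_j(\bar E+R)=Q_j(\bar E)+O(h^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
By the central limit theorem, each block mean and each $E_k=\widehat S_k-\Sigma$ is $O_p(n^{-1/2})$. So $\widehat S_k$ differs from the block average of $X_iX_i^\top$ by $O_p(n^{-1})$, and Lemma~\ref{lem} gives
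\[
\widehat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top+O_p(n^{-1}).
\]
By (\ref{first}), $\dot\zeta[E]=H^\top\vect(E)$. The central limit theorem and the delta method now give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
With $B=xx^\top-\Sigma$, we have $\cov(F_{x,t})=\Sigma+tB-t^2xx^\top$. Apply Lemma~\ref{lem} with
\[
\bar E=\eps B-m\eps^2xx^\top,\qquad E_1=m\bar E,\qquad E_2=\cdots=E_m=0 .
\]
Its variance term is $(m-1)Q_j(\bar E)=(m-1)\eps^2Q_j(B)+O(\eps^3)$. Hence
\begin{gather}
D:=\Sigma_\eps^{(m)}-\Sigma_\eps^{(1)}=R-(m-1)\eps^2xx^\top=O(\eps^2),\label{D}\\
\gamma_j^\top D\gamma_j=(m-1)\eps^2\{Q_j(B)-\lambda_jd_j\}+o(\eps^2).\label{Djj}
\end{gather}
The segment from $\Sigma_\eps^{(1)}$ to $\Sigma_\eps^{(m)}$ has length $O(\eps^2)$ and lies within $O(\eps)$ of $\Sigma$. So, for any $\theta$ that is smooth near $\Sigma$,
\begin{equation}\label{lin}
\theta^{(m)}-\theta^{(1)}=\dot\theta[D]+O(\eps^3).
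\end{equation}

Take $\theta=\gamma_j$. By (\ref{first}), $\gamma_k^\top\dot\gamma_j[D]$ is $0$ for $k=j$ and $\gamma_k^\top D\gamma_j/(\lambda_j-\lambda_k)$ otherwise. It is $O(\eps^2)$ and antisymmetric in $(j,k)$, which proves (\ref{vec}).

Take $\theta=\lambda_j$, so that $\dot\theta[D]$ is given by (\ref{Djj}). Since $B\gamma_j=(\gamma_j^\top x)x-\lambda_j\gamma_j$ and $W_j\gamma_j=\frac{\phi_j''}{2\phi_j'}\gamma_j$,
\[
\frac{Q_j(B)}{\lambda_j}=d_j\,x^\top W_jx+\frac{\lambda_j\phi_j''}{2\phi_j'}(1-2d_j)=c_j+d_j .
\]
This proves (\ref{val}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Differentiating $\ln\{\rho_{jk}/(1-\rho_{jk})\}=\ln\lambda_j-\ln\lambda_k$ gives $\dot\rho_{jk}/\eta_{jk}=\dot\lambda_j/\lambda_j-\dot\lambda_k/\lambda_k$. By (\ref{lin}) and (\ref{val}),
\begin{equation}\label{tauc}
\tau(x)=\eps^2(m-1)\Big\{\frac1r\sum_{j\le r}c_j-\frac1{p-r}\sum_{k>r}c_k\Big\}+o(\eps^2).
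\end{equation}
For the power family, $\lambda_j\phi_j''/\phi_j'=\beta-1$, and the left side of (\ref{taylor}) at $u=t\lambda_j$ is $\lambda_j(t^\beta-1)/\beta$. Hence $-\lambda_\ell w_j(\lambda_\ell)$ equals $\frac{1-\beta}2+L_\beta(\lambda_\ell/\lambda_j)$ for $\ell\ne j$, and $\frac{1-\beta}2$ for $\ell=j$. It follows that
\[
x^\top W_jx=\sum_\ell\lambda_\ell w_j(\lambda_\ell)d_\ell=-\frac{1-\beta}2\,q-\xi_j,
\]
and so
\[
c_j=-\Big(\frac{1-\beta}2\,q+\beta+\xi_j\Big)d_j-\frac{1-\beta}2 .
\]
Substitute this into (\ref{tauc}), where the constant $\frac{1-\beta}2$ cancels.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c4}]
Here $d_j=0$ for $j\le r$. Thus $\Delta(x)=q/(p-r)$ and
\[
\Delta_\beta(x)=\frac1{p-r}\sum_{k>\ell>r}\{L_\beta(t_{k\ell})+L_\beta(1/t_{k\ell})\}d_kd_\ell .
\]
The factor $t/(t-1)^2=1/(t+t^{-1}-2)$ in (\ref{L}) is unchanged by $t\mapsto1/t$. So $L_0(t)+L_0(1/t)=0$, and for $\beta\ne0$ and $t=e^{2s}$,
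\[
L_\beta(t)+L_\beta(1/t)=\beta-\frac1\beta\cdot\frac{t^\beta+t^{-\beta}-2}{t+t^{-1}-2}
=\beta\Big\{1-\Big(\frac{\sinh\beta s}{\beta\sinh s}\Big)^2\Big\}.
\]
This has the sign of $\beta(1-\beta^2)$, because $\sinh(z)/z$ is positive, even, and strictly increasing in $|z|$. The claims about $\Delta_\beta(x)$ follow, and Theorem~\ref{t3} then gives (\ref{perp}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t5}]
From (\ref{L}),
\[
L_{-1}(t)=L_1(t)=0,\qquad
L_0(t)=\frac t{(t-1)^2}\Big\{\frac12\Big(t-\frac1t\Big)-\ln t\Big\}.
\]
Theorem~\ref{t3} now gives the three expansions. Since $L_0(1/t)=-L_0(t)$, the terms of $\Delta_0(x)$ with both indices at most $r$, or both above $r$, cancel in pairs. Each pair $j\le r<k$ contributes
\[
\Big(\frac1{p-r}+\frac1r\Big)L_0(\lambda_j/\lambda_k)\,d_jd_k ,
\]
which is the stated formula. It is nonnegative because $\frac12(t-1/t)=\sinh(\ln t)>\ln t$ for $t>1$. The case $x\in\Sr^\perp$ is (\ref{perp}).
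\end{proof}

\end{document}
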